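# A Cube-Root Barrier for Spectrum-Adaptive Polynomial Methods on Nonsymmetric Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton–Schulz-like iterations compute matrix functions by multiplication alone, and PRISM (Yang et al., 2026) fits their coefficients to the input. Its guarantees need a symmetric residual. We study how far they can be extended without that assumption. Our model allows every method that evaluates a polynomial in the input, in exact arithmetic and without transposes or inverses. The coefficients may depend on the input in any way.

For an $n\times n$ complex Gaussian matrix, with high probability, the sign, inverse, square root and inverse square root each cost $\Theta(n^{1/3})$ matrix products at fixed accuracy. For the sign of a matrix of norm at most one, at distance $\delta$ from ill-posedness, the worst-case cost is
$$O\big(\min\{\sqrt n,\ (n\log(2/\delta))^{1/3},\ 1/\delta\}\big).$$
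Real normal matrices attain this bound when $n\ge\delta^{-3}$, and when $n\le\delta^{-\beta}$ for any fixed $\beta<3$. In between, they attain it within a factor $O(\log^{1/3}(2/\delta))$. Symmetric inputs need only $O(\log(2/\delta))$ products.

## 1 Introduction

Matrix functions are used in optimization, control, electronic structure theory and eigenvalue computation. On accelerators, the preferred algorithms use only matrix products and linear combinations, and their cost is dominated by the number of products.

Recent work lowers this number by choosing better polynomials. Polar Express (Amsel et al., 2025) optimizes them for a given interval. PRISM (Yang et al., 2026) instead fits each update to the current residual. For the matrix sign, its basic step is
$$R_k=I-X_k^2,\qquad X_{k+1}=X_k(I+\alpha_kR_k),\qquad X_0=A, \tag{1}$$
where $\alpha_k\in[1/2,1]$ minimizes $\|R_{k+1}\|_F$ or a sketch of it. Suppose $A$ is symmetric with singular values in $[\delta,1]$. Then Theorem 1 of Yang et al. gives fixed accuracy after $O(\log(2/\delta))$ products, with no advance knowledge of the spectrum.

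PRISM is a template for signs, roots and inverses, but its analysis assumes symmetric residuals. The assumption costs nothing for the polar factor. For the other functions it excludes generic nonsymmetric inputs. Adaptivity might seem able to remove it: a matrix has only $n$ eigenvalues, and a polynomial fitted to them may behave arbitrarily elsewhere.

Degree bounds cannot settle this question. Every function of $A$ is a polynomial in $A$ of degree below $n$, so counting degrees never proves that more than about $\log_2 n$ products are needed. Evaluating that polynomial by the method of Paterson and Stockmeyer (1973) takes $O(\sqrt n)$ products. We show that for Gaussian matrices the answer lies strictly between these bounds.

**Contributions.** All results concern polynomials in $A$, evaluated in exact arithmetic with input-dependent coefficients.

- **A lower bound against all spectral adaptation.** For $n\ge\delta^{-3}$, there are real normal matrices of norm at most one and gap at least $\delta$ whose sign needs $\Omega(1/\delta)$ products. Theorem 1 gives a bound for every $n$ and $\delta$.

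- **A nearly matching construction.** For every matrix of norm at most one and gap at least $\delta$, normal or not, $O((n\log(2/\delta))^{1/3})$ products give the sign to fixed accuracy (Theorem 2). This improves on the Paterson–Stockmeyer count when $n\gg\log^2(2/\delta)$.

- **The exact order for Gaussian inputs.** With high probability, the sign, inverse and both square roots of a complex Gaussian matrix cost $\Theta(n^{1/3})$ products at fixed accuracy (Theorem 3).

- **An explicit failure.** Without symmetry, PRISM can converge to the wrong matrix on a normal input for which classical Newton–Schulz succeeds (Proposition 1).

## 2 Related Work

**Polynomial iterations on real spectra.** Kenney and Laub (1991) analyze the Padé family of sign iterations, whose polynomial members converge when $\|I-A^2\|<1$. Amsel et al. (2025) find optimal compositions for an interval. Topollai and Choromanska (2026) select compositions from measured spectral moments and prove a degree-based lower bound for intervals. Amsel et al. (2026, Section 6.3) discuss sign approximation with a fixed budget of products. We use their cost model, but allow complex spectra and input-dependent coefficients.

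**Complex spectra.** Shah (2024) notes that the limited convergence region of Newton–Schulz prevents its use for non-Hermitian diagonalization. Methods for that problem use inversion (Banks et al., 2019) or QR factorization (Bai et al., 1997). Apetrei and Nevanlinna (2015) compute spectral projectors by separating the spectrum with polynomial lemniscates. It is known that narrow inlets force exponentially large polynomial degree; see Trefethen (2024). This effect concerns approximation on continua. Our lower bound transfers it to polynomially many points, where the degree is no longer an obstacle.

**Ideas used in the proofs.** Counting the parameters of an evaluation scheme goes back to Paterson and Stockmeyer (1973). We combine it with sign-pattern bounds (Warren, 1968; Goldberg and Jerrum, 1995), double sampling (Vapnik and Chervonenkis, 1971), and a standard growth argument for subharmonic functions. Our construction borrows repeated squaring of a pair from Bai et al. (1997). The potential in Appendix A.1 is a condition length in the spirit of Shub (2009). Pan et al. (2006) give related continuation methods for inversion.

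## 3 The Model and a Meta-algorithm

A polynomial $P$ has **cost** at most $m$ if it can be written as
$$M_{-1}=1,\quad M_0=z,\quad M_j=\Big(\sum_{i<j}a_{ji}M_i\Big)\Big(\sum_{i<j}b_{ji}M_i\Big),\quad P=\sum_{i\le m}c_iM_i, \tag{2}$$
with complex scalars and $1\le j\le m$. Such a polynomial has degree at most $2^m$. The scalars are free and may depend on $A$.

The model contains PRISM's Newton–Schulz iterations for the sign and square roots, and its coupled inverse Newton iteration, under any fitting or sketching rule. It does not contain iterations that multiply by $A^*$ or invert a matrix.

Throughout, $\|\cdot\|$ is the spectral norm, roots are principal, and $0<\varepsilon\le1/8$. We call $P$ an **$\varepsilon$-approximation** of $f(A)$ if
$$\|f(A)^{-1}P(A)-I\|\le\varepsilon .$$
This implies $|P(\lambda)/f(\lambda)-1|\le\varepsilon$ at every eigenvalue $\lambda$.

Write $\operatorname{sign}z=\operatorname{sign}(\operatorname{Re}z)$, and define
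$$\operatorname{gap}(A)=\min_{y\in\mathbb R}\sigma_{\min}(A-iyI).$$
This is the distance from $A$ to the nearest matrix whose sign is undefined. It is at most $\min_\lambda|\operatorname{Re}\lambda|$, with equality for normal matrices.

**Two facts about Newton–Schulz.** If $z=x+iy$ and $r=1-z^2$, then
$$\operatorname{Re}\big[z(1+\alpha r)\big]=x\,(1+\alpha\operatorname{Re}r+2\alpha y^2). \tag{3}$$
So a step with $\alpha>0$ and $\alpha|r|<1$ preserves the sign. The classical choice $\alpha=1/2$ maps $r$ to $(3r^2+r^3)/4$. Its $k$-th iterate $\mathcal N_k$ has cost at most $2k$ and satisfies
$$|\mathcal N_k(z)-\operatorname{sign}z|\le|1-z^2|^{2^k}\qquad\text{if }|1-z^2|<1. \tag{4}$$

Our cube-root upper bounds follow one template.

> **Meta-algorithm: cut and patch**
>
> *Part I: Cutting*
>
> 1. Build several polynomials, each of which approximates the sign outside a system of narrow channels.
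> 2. Place the channels so that they contain few eigenvalues, and so that each eigenvalue avoids at least one system.
>
> *Part II: Patching*
>
> 3. Interpolate on the eigenvalues inside the channels to select a correct polynomial at each one.
> 4. Remove the remaining error with classical Newton–Schulz steps.

A straight channel of width $h$ costs $O(1/h)$ products. If it holds $O(nh)$ eigenvalues, patching costs $O(\sqrt{nh})$ products. The two terms balance at $h=n^{-1/3}$.

## 4 Matrix Sign: How Much Adaptivity Can Achieve Without Symmetry

### 4.1 A Small Residual Does Not Imply the Right Limit

**Proposition 1.** *There is a real normal matrix $A$ with $\|A\|<1$ and $\|I-A^2\|<1$ for which iteration (1), with exact Frobenius fitting over $[1/2,1]$, converges to an involution other than $\operatorname{sign}(A)$.*

*Proof.* Let $\varphi=(1+\sqrt5)/2$. The polynomial $z^3-2z+\varphi$ has a root $-r$ with $1.7<r<1.72$, and two nonreal roots $\lambda,\bar\lambda$. Its coefficients and its values at $\pm1$ give
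$$\operatorname{Re}\lambda=r/2,\qquad|\lambda|^2=\varphi/r<1,\qquad|1-\lambda^2|^2=\varphi/(r^2-1)<1 .$$
Let $B$ be a real normal $2\times2$ matrix with eigenvalues $\lambda,\bar\lambda$, and put $A=B\oplus\frac1{10}I_N$. Then $\operatorname{sign}(A)=I$.

The step with $\alpha=1$ is $z\mapsto2z-z^3$, which sends $0.1$ to $0.199$. At both of these values, the scalar fitting loss has a strictly negative derivative on $[1/2,1]$. The loss of the $2\times2$ block does not depend on $N$. Hence $\alpha_0=\alpha_1=1$ for large $N$.

These two steps send $B$ to $\varphi I$ and then to $-I$. The matrix $X_2$ is symmetric, so Theorem 1 of Yang et al. gives $X_k\to(-I_2)\oplus I_N$. ∎

By (4), classical Newton–Schulz converges to the correct answer on this matrix.

### 4.2 A Lower Bound for Every Fitting Rule

Allowing $\alpha_k<1/2$ restores convergence (Lemma 1 below). The next theorem shows that no change within the model restores the logarithmic cost.

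**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and $0<\delta\le1$, there is a real normal $n\times n$ matrix $A$ with $\|A\|\le1$ and $\operatorname{gap}(A)\ge\delta$ such that every $\frac18$-approximation of $\operatorname{sign}(A)$ has cost at least*
$$c\,\min\Big\{\sqrt n,\ \Big(n\log\big(2+\tfrac1{n\delta^3}\big)\Big)^{1/3},\ \frac1\delta\Big\}-1 .$$

*Remark.* The proof, in Appendix B.2, places random eigenvalues in an annulus. A polynomial that changes quickly near the origin needs a channel through this annulus in which it is large nearly everywhere. If its degree is at most $2^m$, and the annulus has bounded ratio of radii, the channel must have width about $1/m$. The channel then holds about $n/m$ eigenvalues, each on an exponentially small island where the polynomial is bounded. A scheme with $O(m^2)$ parameters can place such islands on only $O(m^2)$ random points. This gives $m^3\gtrsim n$. Spreading the eigenvalues over many scales adds the logarithm.

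### 4.3 A Nearly Matching Upper Bound

**Theorem 2.** *Let $A\in\mathbb C^{n\times n}$ satisfy $\|A\|\le1$ and $\operatorname{gap}(A)\ge\delta>0$. Then $\operatorname{sign}(A)$ has an $\varepsilon$-approximation of cost*
$$O\Big(\min\Big\{\sqrt n,\ \big(n\log\tfrac2\delta\big)^{1/3},\ \frac1\delta\Big\}+\log\log\frac1\varepsilon\Big).$$

At fixed accuracy, the two theorems give the following worst-case costs.

| Dimension | Number of products |
|---|---|
| $n\le\log^2(2/\delta)$ | $\Theta(\sqrt n)$ |
| $\log^2(2/\delta)\le n\le\delta^{-\beta}$, for fixed $\beta<3$ | $\Theta\big((n\log(2/\delta))^{1/3}\big)$ |
| $n\ge\delta^{-3}$ | $\Theta(1/\delta)$ |

In the remaining range, the bounds differ by a factor $O(\log^{1/3}(2/\delta))$.

*Remark.* The proof is in Appendix B.3. The bound $O(1/\delta)$ comes from (1) with a simple damping rule. The cube-root bound is an existence result, because its coefficients are built from the eigenvalues and its intermediate values can be enormous. It shows that Theorem 1 is nearly the strongest possible lower bound in this model.

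## 5 Square Roots, Inverses and Gaussian Inputs

The barrier also holds for a standard random input, and for the other functions of a square matrix that PRISM treats with polynomial iterations.

**Theorem 3.** *Let $G\in\mathbb C^{n\times n}$ have independent circular complex Gaussian entries of variance $1/n$. With probability tending to one as $n\to\infty$, both statements hold for each $f\in\{\operatorname{sign}z,\ z^{-1},\ z^{1/2},\ z^{-1/2}\}$.*

1. *Every $\frac18$-approximation of $f(G)$ has cost at least $n^{1/3}/3000-3$.*
2. *For every $0<\varepsilon\le1/8$, some $\varepsilon$-approximation of $f(G)$ has cost $O(n^{1/3}+\log\log(1/\varepsilon))$.*

The proof is in Appendix B.4. The polynomial in the first statement may be chosen after seeing $G$, so no sketch or spectral estimate can improve the order.

The restriction on transposes matters. For normal $A$ we have $\operatorname{sign}(A)=\operatorname{sign}(A+A^*)$. A single transpose therefore reduces the cost of the examples in Theorem 1 to $O(\log(2/\delta))$.

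## 6 Conclusion

PRISM's logarithmic guarantee cannot be extended to all nonsymmetric inputs by choosing better scalar coefficients. Even with the whole spectrum known, a Gaussian matrix needs $\Theta(n^{1/3})$ products, and large worst-case matrices need $\Theta(1/\delta)$. A faster extension must use further operations, such as adjoints or linear solves.

We have not optimized constants or studied rounding errors. The exact worst-case order for $n$ just below $\delta^{-3}$ remains open.

## References

- Amsel, N., Persson, D., Musco, C., and Gower, R. M. (2025). The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932.
- Amsel, N., et al. (2026). Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394.
- Apetrei, D. and Nevanlinna, O. (2015). Multicentric calculus and the Riesz projection. *J. Numer. Anal. Approx. Theory*, 44.
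- Bai, Z., Demmel, J., and Gu, M. (1997). An inverse free parallel spectral divide and conquer algorithm for nonsymmetric eigenproblems. *Numer. Math.*, 76.
- Banks, J., Garza-Vargas, J., Kulkarni, A., and Srivastava, N. (2019). Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. arXiv:1912.08805.
- Geman, S. (1980). A limit theorem for the norm of random matrices. *Ann. Probab.*, 8.
- Ginibre, J. (1965). Statistical ensembles of complex, quaternion, and real matrices. *J. Math. Phys.*, 6.
- Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.
- Hough, J. B., Krishnapur, M., Peres, Y., and Virág, B. (2006). Determinantal processes and independence. *Probab. Surveys*, 3.
- Kenney, C. and Laub, A. J. (1991). Rational iterative methods for the matrix sign function. *SIAM J. Matrix Anal. Appl.*, 12.
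- Pan, V. Y., Kunin, M., Rosholt, R. E., and Kodal, H. (2006). Homotopic residual correction processes. *Math. Comp.*, 75.
- Paterson, M. S. and Stockmeyer, L. J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2.
- Shah, R. (2024). Fast Hermitian diagonalization with nearly optimal precision. arXiv:2408.09880.
- Shub, M. (2009). Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric. *Found. Comput. Math.*, 9.
- Topollai, K. and Choromanska, A. (2026). Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047.
- Trefethen, L. N. (2024). Polynomial and rational convergence rates for Laplace problems on planar domains. *Proc. R. Soc. A*, 480.
- Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16.
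- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.
- Yang, S., Wang, Z., Balabanov, O., Erichson, N. B., and Mahoney, M. W. (2026). PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137.

## Appendix A: Cut-and-Patch Algorithms

We use the theorem of Paterson and Stockmeyer (1973) that every polynomial of degree $d$ has cost $O(\sqrt d)$.

### A.1 Damped Newton–Schulz iteration for a straight cut

**Lemma 1.** *Let $\|A\|\le1$ and $\operatorname{gap}(A)\ge\delta$. Iteration (1) with*
$$\alpha_k=\min\{1/2,\ 1/(20\|R_k\|)\}$$
*gives an $\varepsilon$-approximation of $\operatorname{sign}(A)$ of cost $O(1/\delta+\log\log(1/\varepsilon))$. There is also a polynomial, with the same cost bound, that is within $\varepsilon$ of $\operatorname{sign}z$ on all of*
$$\Omega_\delta=\{z:|z|\le1,\ |\operatorname{Re}z|\ge\delta\}.$$

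*Proof.* The argument applies both to matrices and to continuous functions on $\Omega_\delta$ with the supremum norm. In the second case, $A$ is the function $z$ and the spectrum of a function is its range. Scalars denote multiples of the identity.

For $R$ with no spectrum in $[1,\infty)$, define
$$F(s)=(s-R)^{-1}-s^{-1},\qquad\Phi(R)=\int_1^\infty\|F(s)\|\,ds .$$
One step maps $R$ to $p(R)$, where
$$p(r)=(1-2\alpha)r+(2\alpha-\alpha^2)r^2+\alpha^2r^3.$$
Put $\nu=\|R\|$, and assume $0<\alpha\le1/2$ and $\alpha\nu\le1/20$. We show that $p(R)$ has no spectrum in $[1,\infty)$ and that
$$\Phi(p(R))\le\Phi(R)-0.9\,\alpha\nu. \tag{5}$$

*Change of variables.* Set $a=\alpha R$ and $\sigma=\alpha(s-1)$, and let
$$q=\frac{p(s)}s=1+(2+\alpha)\sigma+\sigma^2,\qquad \dot q=2+\alpha+2\sigma,$$
$$w=(2+\sigma)\dot q-q=3+2\alpha+4\sigma+\sigma^2 .$$
Then
$$p(s)-p(R)=(s-R)Q,\qquad Q=q+a(2+\sigma+a).$$
We have $\|Q/q-1\|\le41/400$, so $Q$ is invertible. Since $p$ is an increasing bijection of $[1,\infty)$, the assertion about the spectrum follows.

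Substituting $p(s)$ for $s$ gives $\Phi(p(R))=\int_1^\infty\|\tilde F(s)\|\,ds$, where
$$\tilde F=p'(s)\big[(p(s)-p(R))^{-1}-p(s)^{-1}\big].$$
Take logarithmic derivatives of $(s-R)Q$ and of $sq$. This gives
$$\tilde F=F-\frac\alpha q\,Q^{-1}a(w+\dot qa)=F-\kappa R(1+\Delta),$$
with
$$\kappa=\frac{\alpha^2w}{q^2},\qquad\Delta=(Q/q)^{-1}a\Big(\frac{\dot q}w-\frac{2+\sigma}q-\frac aq\Big).$$
Both $\dot q/w$ and $(2+\sigma)/q$ lie in $[0,2]$. Hence $\|\Delta\|\le41/359<0.115$.

*Pointwise estimate.* The identity $q^2-(\alpha+\sigma)^2w=(1-2\alpha)p'(s)$ shows that $\kappa s^2\le1$. Also $R=s^2F-sRF$. Therefore
$$\|F-\kappa R\|\le\big(1-\kappa s(s-\nu)\big)\|F\|,\qquad\nu\le s(s+\nu)\|F\|.$$
For $s\ge\nu$, these give $\|F-\kappa R\|\le\|F\|-\kappa\nu\frac{s-\nu}{s+\nu}$. For all $s$ we have $\|F-\kappa R\|\le\|F\|+\kappa\nu$.

Define $\psi(\sigma)=-1$ for $\sigma<1/20$, and $\psi(\sigma)=\frac{\sigma-1/20}{\sigma+1/20}$ otherwise. Since $\alpha s\ge\sigma$ and $\alpha\nu\le1/20$,
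$$\|\tilde F\|\le\|F\|-\kappa\nu\,(\psi(\sigma)-0.115).$$

*Integration.* Let $g=(2+\sigma)/q$. Then $\kappa\,ds=-\alpha\,dg$, $g(0)=2$ and $g(\infty)=0$. Also $g\ge1/(\sigma+1/2)$. Integration by parts gives
$$\int_0^\infty\psi\,(-dg)=-2+g(\tfrac1{20})+\int_{1/20}^\infty\psi'g\,d\sigma\ \ge\ -2+\frac{20}{11}+\frac{20}9-\frac{40}{81}\log\frac{11}2>1.19 .$$
As $1.19-2(0.115)>0.9$, this proves (5).

*Counting steps.* Put $s=1+y^2$ and use
$$2y(A^2+y^2)^{-1}=i\big[(A+iy)^{-1}-(A-iy)^{-1}\big].$$
The range $s\le5$ then contributes at most $4/\delta+\log5$ to $\Phi(R_0)$. The remaining range contributes at most $\int_5^\infty\frac{2\,ds}{s(s-2)}=\log\frac53$.

By (5), each step with $\|R_k\|>1/10$ lowers $\Phi$ by at least $0.045$. So $\|R_k\|\le1/10$ after $O(1/\delta)$ steps. From then on, $\alpha_k=1/2$ and $\|R_{k+1}\|\le\|R_k\|^2$.

By (3), the spectrum of $\operatorname{sign}(A)X_k$ lies in the open right half-plane. Its square is $1-R_k$, so it is the principal square root of $1-R_k$. Once $\|R_k\|<1$, the binomial series gives $\|\operatorname{sign}(A)X_k-1\|\le\|R_k\|$. ∎

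### A.2 Patching by interpolation

Given $\rho>0$, call a polynomial $S$ **correct at $\lambda$** if $|S(z)-\operatorname{sign}\lambda|\le1/4$ whenever $|z-\lambda|\le\rho$.

**Lemma 2.** *Let $A\in\mathbb C^{n\times n}$ have $\|A\|\le1$. Let $0<\rho\le1/4$, and suppose every eigenvalue satisfies $|\operatorname{Re}\lambda|>\rho$. Let $S_1,\dots,S_K$, with $K\le7$, have cost at most $m$. Suppose that at every eigenvalue some $S_i$ is correct, and that at all but at most $N$ eigenvalues every $S_i$ is correct, where $N\ge1$. Then $\operatorname{sign}(A)$ has an $\varepsilon$-approximation of cost*
$$O\big(m+\sqrt N+\log n+\log\log(1/\rho)+\log\log(1/\varepsilon)\big).$$

*Proof.* Let $E$ be a nonempty set of at most $N$ distinct eigenvalues that contains the exceptional ones. Join two points of $E$ if their distance is below $\gamma=\rho/n$. Each connected cluster has diameter below $\rho$. Label it with an index $i$ such that $S_i$ is correct at one of its points. Then $S_i$ is within $1/4$ of the sign on the whole cluster.

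Let $\chi_i$ be the polynomial of degree below $|E|$ that interpolates the indicator of label $i$ on $E$. Then $\sum_i\chi_i=1$.

Each indicator extends to a locally constant function near the union of the closed disks of radius $\gamma/3$ about $E$. Cauchy's formula on the boundary of this union bounds its divided differences of order $k$ by $n(3/\gamma)^k$. Newton's interpolation formula now gives
$$\|\chi_i(A)\|\le H,\qquad\max_{|z|\le1}|\chi_i(z)|\le H,\qquad\text{where }H=n^2(6/\gamma)^n .$$

Choose $k_1=O(\log\log H)$ with $(9/16)^{2^{k_1}}\le1/(60H)$, and set
$$\hat S_i=\mathcal N_{k_1}\circ S_i,\qquad P=\sum_i\chi_i\hat S_i .$$
At a point of $E$ with label $i$, the value of $P$ is that of $\hat S_i$. At every other eigenvalue, (4) bounds the error of $P$ by $7/60$. Thus $P$ is within $1/8$ of the sign at all eigenvalues. In particular, $X=P(A)$ satisfies $\operatorname{sign}(X)=\operatorname{sign}(A)$. The cost of $P$ is $O(m+k_1+\sqrt N)$.

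It remains to control nonnormality. If label $i$ is used, then $|\hat S_i|\le2$ on a disk of radius $\rho$ about an eigenvalue. The degree of $\hat S_i$ is at most $D=2^{m+2k_1}$. Taylor expansion at that eigenvalue gives $\|\hat S_i(A)\|\le4(2/\rho)^D$. Unused labels have $\chi_i=0$. Hence
$$\|X\|\le B:=28H(2/\rho)^D.$$

On the circles $|z\mp1|=1/4$, we have
$$\|(z-X)^{-1}\|\le\frac{\|z-X\|^{n-1}}{|\det(z-X)|}\le(16B)^n .$$
Cauchy's formula and (4) then give
$$\|\operatorname{sign}(A)\,\mathcal N_k(X)-I\|\le(16B)^n(9/16)^{2^k}.$$
This is at most $\varepsilon$ for some $k=O(\log n+\log\log B+\log\log(1/\varepsilon))$. Finally, $\log\log B=O(m+\log\log H)$ and $\log\log H=O(\log n+\log\log(1/\rho))$. ∎

### A.3 Repeated squaring with a cutoff

A straight cut is not enough when many eigenvalues lie near the imaginary axis. We therefore map the axis to the unit circle and square repeatedly. Eigenvalues from the right half-plane move outward, where we are free to choose the position of the cut.

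**Lemma 3.** *Let $A\in\mathbb C^{n\times n}$ satisfy $\|A\|\le1$ and $\operatorname{gap}(A)\ge\delta$, and let $0<h\le1/100$. There are seven polynomials of cost $O(h^{-1}\log(2/\delta))$ that satisfy the hypotheses of Lemma 2 with $\rho=10^{-5}h\delta$ and $N=\lceil168nh\rceil$.*

*Proof.* Put
$$\zeta(z)=\frac{2+z}{2-z},\qquad w_j=\zeta^{2^j},\qquad J=\lceil\log_2(16/\delta)\rceil.$$

*Choosing the cuts.* Consider thresholds $t\in(2+4h\mathbb Z)\cap[2,3]$. Say that an eigenvalue $\lambda$ *obstructs* $t$ if, for some $j$ with $|w_j(\lambda)|\le20$, one of $|\operatorname{Re}w_j(\lambda)|$ and $|\operatorname{Im}w_j(\lambda)|$ is at distance less than $2h$ from $t$.

Such an index has $1.9\le|w_j(\lambda)|\le20$, which holds for at most three values of $j$. Each eigenvalue thus obstructs at most six thresholds. There are at least $1/(4h)$ thresholds. Choose the seven that are obstructed least often. At most $7\cdot6n\cdot4h=168nh$ eigenvalues obstruct any of them, and none obstructs all seven.

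It now suffices to build, for each $t$, a polynomial $S_t$ that is correct at every eigenvalue not obstructing $t$.

*The iteration.* Let $\tau=h/1000$ and $\mathcal Q=\{u:|\operatorname{Re}u|<t,\ |\operatorname{Im}u|<t\}$. Take $S$ from Lemma 1 with accuracy $\tau/10^4$ on $\Omega_{h/24}$, and put
$$\iota(u)=\prod_{k=0}^3\frac{1+S((t-i^ku)/24)}2 .$$
This polynomial has cost $O(1/h)$. It is within $\tau/1000$ of the indicator of $\mathcal Q$ whenever $|u|\le21$ and $u$ is at distance at least $h$ from the four lines bounding $\mathcal Q$.

Choose $d=O(\log(1/h))$ with $0.51^d\le\tau$. Set $v_0=1-(z/2)^d$ and $u_0=\zeta v_0$. Both are polynomials, because $v_0(2)=0$. Define
$$(\tilde u,\tilde v)=\iota(u_j)\,(u_j^2,v_j^2),\qquad(u_{j+1},v_{j+1})=(3\tilde v-2\tilde v^2)\,(\tilde u,\tilde v).$$
Then $u_j=w_jv_j$ holds exactly for every $j$. Let $S_t=1-2v_J$, which has cost $O(J/h)$.

*Correctness.* Fix an eigenvalue $\lambda$ that does not obstruct $t$, and let $|z-\lambda|\le\rho$. On this disk $|\zeta'/\zeta|\le2$. Since $2^J\le32/\delta$,
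$$|w_j(z)/w_j(\lambda)-1|\le\tau\qquad(j\le J).$$
Call $j$ *live* if $w_0(\lambda),\dots,w_{j-1}(\lambda)$ all lie in $\mathcal Q$. We prove by induction that, at $z$,
$$|v_j-1|\le\tau\ \text{ if $j$ is live},\qquad|u_j|,|v_j|\le\tau\ \text{ otherwise}.$$
The case $j=0$ follows from the choice of $d$.

Suppose $j$ is live. Then $|w_j(\lambda)|\le18$, so $|u_j-w_j(\lambda)|\le54\tau<h$. Hence $\iota(u_j)$ is within $\tau/1000$ of the indicator that $w_j(\lambda)\in\mathcal Q$.

- If $w_j(\lambda)\in\mathcal Q$, then $|\tilde v-1|\le3\tau$. So $|v_{j+1}-1|=|\tilde v-1|^2\,|2\tilde v+1|\le36\tau^2\le\tau$.
- Otherwise $|\tilde u|,|\tilde v|\le441\tau/1000$, and the common factor $3\tilde v-2\tilde v^2$ has modulus below one.

If $j$ is not live, then $|\iota(u_j)|\le2$ and $|\tilde u|,|\tilde v|\le2\tau^2$. This completes the induction.

If $\operatorname{Re}\lambda<0$, then $|w_j(\lambda)|<1$ for all $j$, so $J$ is live. If $\operatorname{Re}\lambda\ge\delta$, then $|\zeta(\lambda)|^2\ge1+8\delta/9$, so $\log|\zeta(\lambda)|\ge\delta/4$. In that case $|w_{J-1}(\lambda)|\ge e^2>3\sqrt2$, and $J$ is not live. In both cases $|S_t(z)-\operatorname{sign}\lambda|\le2\tau$. ∎

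## Appendix B: Proofs

### B.1 Technical lemma

Both lower bounds rest on the next lemma. It says that a polynomial of low cost that is bounded on a random set in an annulus is also bounded on the inner disk.

For $\Lambda\ge1$, let $\mathcal A=\{z:e^{-\Lambda-1}\le|z|\le e^{-1}\}$. We use the coordinate $\xi=\log z$, modulo $2\pi i$. For $U\subseteq\mathcal A$, let $|U|$ denote area in this coordinate, and similarly for product sets. Thus $|\mathcal A|=2\pi\Lambda$.

**Lemma 4.** *Let $1\le\Lambda\le m$ and $(3000m)^3\le n\Lambda\le(6000m)^3$. Let $Z$ be a random finite subset of $\mathcal A$ with the following properties.*

1. *For every $k$ and every measurable $\mathcal E\subseteq\mathcal A^k$, the expected number of $k$-tuples of distinct points of $Z$ in $\mathcal E$ is at most $n^k|\mathcal E|$.*
2. *For every Borel $U\subseteq\mathcal A$, we have $\Pr(Z\cap U=\emptyset)\le\exp(-n|U|/(200\Lambda))$.*

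*Put $Z'=\{z\in Z:|\operatorname{Re}z|\ge|z|/(8000m)\}$. With probability $1-o(1)$ as $m\to\infty$, uniformly in the other parameters, every $P$ of cost at most $m$ with $|P|\le1$ on $Z'$ satisfies*
$$|P(z)|\le2\qquad\text{for }|z|\le e^{-\Lambda-1}.$$

We fix notation and then prove four claims. Throughout, $m$ is sufficiently large.

Set $h=\pi/(2\lceil2000m/\Lambda\rceil)$, so that
$$\frac\Lambda{4000m}\le h\le\frac\Lambda{1000m}.$$
The lines $\operatorname{Re}\xi\in-\Lambda-1+h\mathbb Z$ and $\operatorname{Im}\xi\in h\mathbb Z$ form a grid. A **block** is a grid square inside $\mathcal A$ that does not touch the lines $\operatorname{Im}\xi=\pm\pi/2$. A point of $Z$ in a block belongs to $Z'$, because $\sin h\ge h/2$.

Split each block into $q^2$ square **boxes** of side $b=h/q$, where $q=\lceil\sqrt m\rceil$. There are $O(m^2)$ blocks and $B=O(m^3)$ boxes. Put
$$W=m^2+4m+2,\qquad k=8W,\qquad T=2^m,\qquad\eta=\frac1{2kT}.$$
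Here $W$ is the number of scalars in (2), and $\log(1/\eta)\le m$.

Let $K_P=\{|P|\le1\}$. A box is **thin** for $P$ if its intersection with $K_P$ has area below $\eta$, and **thick** otherwise.

We also use the following consequence of rearrangement into a disk. For a planar set $E$ of area $a$ and any point $x$,
$$\frac1a\int_E\log\frac1{|x-\omega|}\,d\omega\le\frac12\log\frac\pi a+\frac12 . \tag{6}$$

**Claim 1.** *With probability $1-o(1)$, at least half of the boxes in every block contain a point of $Z$.*

*Proof.* A union of at least half of the boxes of a block has area at least $h^2/2$. By property 2, it misses $Z$ with probability at most $\exp(-nh^2/(400\Lambda))\le e^{-4m}$. The number of such unions is $O(m^22^{q^2})=O(m^22^{4m})$. ∎

**Claim 2.** *With probability $1-o(1)$, for every $P$ of cost at most $m$, fewer than $k$ points of $Z\cap K_P$ lie in boxes that are thin for $P$.*

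*Proof.* We use Warren's bound in the form given by Goldberg and Jerrum (1995). If $T\ge v$, then $T$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edT/v)^v$ patterns in $\{-,0,+\}^T$.

For fixed $z$, the degree of $M_j(z)$ in the scalars of (2) is at most $2^{j+1}-2$, by induction. So $|P(z)|^2-1$ is a real polynomial of degree at most $2^{m+2}$ in $2W$ real variables. On any $T$ points, the sets $K_P$ therefore cut out at most $2^{4mW}$ subsets. If $U$ ranges over unions of at most $k$ boxes, the sets $K_P\cap U$ cut out at most $(B+1)^k2^{4mW}$ subsets.

Let $\mathcal E\subseteq\mathcal A^k$ consist of the tuples whose points all lie in $K_P$, and in boxes thin for $P$, for some single $P$ of cost at most $m$. This set is Lebesgue measurable, since it is a projection of a Borel set.

Draw $z_1,\dots,z_T$ independently and uniformly from $\mathcal A$. Suppose $(z_1,\dots,z_k)\in\mathcal E$. Fix a witness $P$, and let $U$ be the union of the boxes of these $k$ points. Then $|K_P\cap U|<k\eta$. With conditional probability at least $1-Tk\eta=1/2$, no other sample point lies in $K_P\cap U$. In that case the index set $\{1,\dots,k\}$ is cut out.

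By symmetry, all $k$-element index sets are equally likely to be cut out. Hence
$$\frac{|\mathcal E|}{|\mathcal A|^k}\le\frac{2(B+1)^k2^{4mW}}{\binom Tk}\le2\big((B+1)\,k\,2^{-m/2}\big)^k .$$
By property 1, the claim fails with probability at most
$$2\big(n|\mathcal A|(B+1)\,k\,2^{-m/2}\big)^k.$$
This tends to zero, because $n|\mathcal A|(B+1)k$ is bounded by a polynomial in $m$. ∎

For the remaining claims, fix $P$ and put $u(\xi)=\log^+|P(e^\xi)|$. This function is continuous and subharmonic on the $\xi$-plane, and it vanishes on $K_P$. Call a block **good** if at least $q^2/4$ of its boxes are thick.

**Claim 3.** *Let $D$ be the disk of radius $6h$ about $\xi_0$. If a good block is contained in the concentric disk of radius $3h$, then $u(\xi_0)\le0.99\max_{\bar D}u$.*

*Proof.* For each thick box of the block, take the uniform probability measure on its intersection with $K_P$. Let $\mu$ be the sum of these measures, and let $\Psi$ be its Green potential in $D$. Then $\Psi$ is continuous on $\bar D$, zero on $\partial D$, and harmonic off $K_P$. At the center,
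$$\Psi(\xi_0)=\int\log\frac{6h}{|\xi_0-\omega|}\,d\mu(\omega)\ge\frac{q^2}4\log2 .$$

Now fix any $\xi\in D$. The Green function of $D$ is at most $\log(12h/|\xi-\omega|)$. At most nine boxes are at distance less than $b$ from $\xi$. By (6), each contributes at most $m$ to $\Psi(\xi)$.

In any other box, the distances from $\xi$ to two of its points differ by a factor of at most three. By (6) again, these boxes together contribute at most
$$\frac1{b^2}\int_{\text{block}}\log\frac{36h}{|\xi-\omega|}\,d\omega\le q^2\Big(\log(36\sqrt\pi)+\frac12\Big)\le5q^2 .$$
Here we used that the integrand is positive on the whole block. Thus $\Psi\le14q^2$.

Let $u_{\max}=\max_{\bar D}u$. The function $u+u_{\max}\Psi/(14q^2)$ is subharmonic on $D\setminus K_P$. It is at most $u_{\max}$ on $\partial D$ and on $K_P\cap D$, and hence throughout $D$. Evaluate it at $\xi_0$ and use $(\log2)/56>0.01$. ∎

**Claim 4.** *If $P$ has cost at most $m$ and some box is thick, then $\log|P(z)|\le2m\,2^m$ for $|z|\le1$.*

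*Proof.* In the $z$-plane, $|P|\le1$ on a subset $E$ of the unit disk with ordinary area at least $\eta e^{-2\Lambda-2}$. Write $\langle\cdot\rangle$ for the average over $\omega\in E$. By (6), for every $a\in\mathbb C$,
$$\langle\log|\omega-a|\rangle\ge-(2m-\log3).$$

Let $a$ be a root of $P$. If $|a|<2$, then $|z-a|\le3$. If $|a|\ge2$, then $|z-a|\le3|\omega-a|$ for all $\omega\in E$. In both cases,
$$\log|z-a|\le\langle\log|\omega-a|\rangle+2m.$$
Summing over the at most $2^m$ roots gives $\log|P(z)|\le\langle\log|P|\rangle+2m\,2^m\le2m\,2^m$. ∎

*Proof of Lemma 4.* Assume the events of Claims 1 and 2. Let $P$ have cost at most $m$ and satisfy $|P|\le1$ on $Z'$. A block that is not good has more than $q^2/4\ge m/4$ boxes that are both thin and occupied. The points of $Z$ in these boxes lie in $K_P$. By Claim 2, at most $4k/m\le40m$ blocks are not good.

For $0\le j\le140m$, let $x_j=-\Lambda-1+6hj$. All these numbers are at most $-1$. Let $u_j^*$ be the maximum of $u$ on $\operatorname{Re}\xi\le x_j$. By the maximum principle, it is attained at a point $\xi_j$ with $\operatorname{Re}\xi_j=x_j$.

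For $j<140m$, the column $x_j\le\operatorname{Re}\xi\le x_j+h$ contains a block inside the disk of radius $3h$ about $\xi_j$. Indeed, take the square in the row of $\xi_j$, or the adjacent square if that row was excluded. These $140m$ blocks are distinct, so at least $100m$ of them are good.

For those indices, Claim 3 gives $u_j^*\le0.99\,u_{j+1}^*$. For the others, $u_j^*\le u_{j+1}^*$. Claim 4 now gives
$$u_0^*\le0.99^{100m}\cdot2m\,2^m\le2m(2/e)^m<\log2 . \qquad∎$$

### B.2 Proof of Theorem 1

*A family of hard matrices.* Let $m$ exceed a large absolute constant $m_0$, and let $1\le\Lambda\le m$. Take $n'=\lceil(3000m)^3/\Lambda\rceil$ independent points of $\mathcal A$, uniform in the coordinate $\xi$. They satisfy the hypotheses of Lemma 4 with $n'$ in place of $n$. Fix an outcome for which its conclusion holds, and put $r=e^{-\Lambda-1}$.

Let $A$ be a real normal matrix whose eigenvalues are the points of $Z'$, their conjugates, and $\pm r/3$. Then $\|A\|\le1$. For an absolute constant $C$, its size is at most $Cm^3/\Lambda$ and its gap is at least $e^{-\Lambda}/(Cm)$.

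Suppose a polynomial $P$ of cost at most $m$ were a $\frac18$-approximation of $\operatorname{sign}(A)$. Lemma 4, applied to $\frac89P$, gives $|P|\le9/4$ on $|z|\le r$. The Schwarz lemma for the odd part of $P$ then gives
$$\tfrac12|P(r/3)-P(-r/3)|\le\tfrac34.$$
Accuracy at $\pm r/3$ makes the left side at least $7/8$, a contradiction.

*Choice of parameters.* Given $n$ and $\delta$, put
$$\ell=\log\Big(2+\frac1{n\delta^3}\Big),\qquad\mu=\min\{\sqrt n,\ (n\ell)^{1/3},\ 1/\delta\}.$$
For a small absolute constant $c_1$, set
$$m=\lfloor c_1\mu\rfloor,\qquad\Lambda=\max\{1,\ Cm^3/n\}.$$
If $m\le m_0$, the theorem holds with $A=I$, provided $c$ is small enough.

Otherwise, $m\le c_1\sqrt n$ gives $\Lambda\le m$. The matrix constructed above has size at most $n$, and we pad it with an identity block. It remains to check that its gap is at least $\delta$, for which $Cm\delta e^\Lambda\le1$ suffices.

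If $\Lambda=1$, this follows from $m\delta\le c_1$. If $\Lambda>1$, then $\Lambda\le Cc_1^3\ell\le\ell/6$. In particular $\ell>6$, so $1/(n\delta^3)\ge e^\ell/2$. Therefore
$$m\delta e^\Lambda\le c_1(n\delta^3\ell)^{1/3}e^{\ell/6}\le c_1(2\ell)^{1/3}e^{-\ell/6}\le c_1\le1/C . \qquad∎$$

### B.3 Proof of Theorem 2

Hermite interpolation writes $\operatorname{sign}(A)$ exactly as a polynomial in $A$ of degree below $n$. This gives the bound $O(\sqrt n)$. Lemma 1 gives the bound $O(1/\delta+\log\log(1/\varepsilon))$.

For the middle bound, put $L=\log(2/\delta)$. If $n\le L^2$, then $\sqrt n\le(nL)^{1/3}$ and we are done. Otherwise, apply Lemmas 3 and 2 with $h=(L^2/n)^{1/3}/100$. Both $L/h$ and $\sqrt{nh}$ are $O((nL)^{1/3})$. So are $\log n$ and $\log\log(1/\rho)$. ∎

### B.4 Proof of Theorem 3

*Facts about $G$.* The eigenvalues of $G$ form a determinantal process with a positive semidefinite kernel (Ginibre, 1965). Its intensity with respect to ordinary area is
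$$\varrho(z)=\frac n\pi\Pr\big(\operatorname{Poisson}(n|z|^2)<n\big).$$
By Markov's inequality, $\frac n\pi(1-|z|^2)\le\varrho(z)\le\frac n\pi$. By Hadamard's inequality, the $k$-point correlation function is at most $(n/\pi)^k$.

The number of eigenvalues in a Borel set is distributed as a sum of independent Bernoulli variables (Hough et al., 2006, Theorem 7). Its variance is thus at most its mean, and it vanishes with probability at most $e^{-\text{mean}}$.

Finally, $\|G\|\le3$ with probability $1-o(1)$. This follows by applying Geman's (1980) theorem to the real and imaginary parts, each of whose norms tends to $\sqrt2$.

*Lower bound.* Take $\Lambda=1$ and $m=\lfloor n^{1/3}/3000\rfloor$. In the coordinate $\xi$, the intensity on $\mathcal A$ is $|z|^2\varrho(z)\in[n/200,n]$. So Lemma 4 applies to the eigenvalues in $\mathcal A$. Suppose $P$ is a $\frac18$-approximation of $f(G)$ of cost at most $m-2$.

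For $f=z^{-1}$, put $Q=1-zP$. For $f=z^{-1/2}$, put $Q=1-zP^2$. In both cases $Q$ has cost at most $m$, and $|Q|\le17/64<1/3$ at every eigenvalue. Lemma 4 gives $|Q(0)|\le2/3$, whereas $Q(0)=1$.

For $f=\operatorname{sign}z$ or $f=z^{1/2}$, Lemma 4 gives $|P|\le9/4$ on $|z|\le e^{-2}$. Thus $P$ is Lipschitz on $|z|\le1/10$, with an absolute constant. Let $z_0=0$ for the sign and $z_0=-1/16$ for the square root.

With probability $1-o(1)$, there are eigenvalues within $n^{-1/4}$ of $z_0$ on both sides of the discontinuity of $f$. The values of $f$ there tend to $\pm1$ for the sign, and to $\pm i/4$ for the square root. The values of $P$ therefore differ by at least $7/16-o(1)$. This contradicts the Lipschitz bound.

*Upper bound for the sign.* Put $h=n^{-1/3}$. By the facts above and the Markov and Chebyshev inequalities, the following hold with probability $1-o(1)$:

- $\|G\|\le3$.
- The eigenvalues are at distance at least $n^{-2}$ from both coordinate axes and from each other.
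- Only $O(nh)$ eigenvalues lie within $6h$ of an axis.

Let $A=G/3$ and $\rho=n^{-2}/4$. Take $S$ from Lemma 1 with accuracy $1/8$ on $\Omega_{h/4}$, and put $S_\pm(z)=S((z\pm h)/2)$.

The polynomial $S_+$ is correct at the eigenvalues of $A$ with positive real part, and $S_-$ at those with negative real part. Both are correct when $|\operatorname{Re}\lambda|\ge2h$. Lemma 2 gives cost
$$O\big(1/h+\sqrt{nh}+\log n+\log\log(1/\varepsilon)\big)=O\big(n^{1/3}+\log\log(1/\varepsilon)\big).$$

*Upper bound for the other functions.* Let $\tau\le n^{-2}/6$. The same construction for $-iG$ gives a polynomial $V$ with $|V(\lambda)-\operatorname{sign}(\operatorname{Im}\lambda)|\le\tau$ at every eigenvalue of $G$.

Put $b=-i\lambda V(\lambda)$ and $\beta=n^{-2}/32$. Then $\operatorname{Re}b\ge n^{-2}/2$ and $|b|\le4$, so $|1-\beta b|^2\le1-n^{-4}/64$. The iteration
$$y_0=1,\qquad y_{k+1}=\tfrac12y_k(3-\beta b\,y_k^2)$$
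satisfies $y_k\sqrt{\beta b}=\mathcal N_k(\sqrt{\beta b})$. By (4), after $O(\log n+\log\log(1/\tau))$ steps, $\sqrt\beta\,y_k$ approximates $b^{-1/2}$ with relative error at most $\tau$. Treating the upper and lower half-planes separately gives
$$\frac{1-iV(\lambda)}{\sqrt2}\,\sqrt\beta\,y_k=\lambda^{-1/2}\,(1+O(\tau)).$$
One more product gives $\lambda^{1/2}$ or $\lambda^{-1}$ with relative error $O(\tau)$.

For any function $\phi$ on the spectrum, Lagrange interpolation and the eigenvalue separation give
$$\|\phi(G)\|\le n(6n^2)^{n-1}\max_\lambda|\phi(\lambda)| .$$
Apply this to the relative error, with $\tau$ a small constant multiple of $\varepsilon/(n(6n^2)^n)$. Since $\log\log(1/\tau)=O(\log n+\log\log(1/\varepsilon))$, the total cost is $O(n^{1/3}+\log\log(1/\varepsilon))$. ∎
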